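# The price of a missing fact in PAC-learning Prolog clauses

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that learns Prolog clauses consults a database of background facts. If $t$ of these facts are missing or wrong, the same errors affect every example that depends on them. How many examples does it take to overcome them? With unlimited computation the answer is linear in $t$. We show that in polynomial time it is a power of $t$, and that for a broad class of programs the exponent can be read from the shape of the clauses. Up to logarithmic factors, we prove the following.

- Suppose facts are missing, and the head variables of each clause occur together in one body literal and in no other. Then the cost is $t^{\varphi}$, where $\varphi$ is a new parameter, the *fan number* of the program. One algorithm attains this bound for every such program. The matching lower bound also holds for every such program, unconditionally for statistical queries and under the planted hyperclique conjecture for all efficient learners.
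- With arbitrary errors the cost remains polynomial in $t$ for clauses of bounded length, and for determinate clauses of constant depth and any length. Our exponent is optimal for every guarded program, and in the worst case for determinate clauses.
- For a single local clause no polynomial in $t$ suffices, under the random $K$-SAT assumption.

**Keywords:** Inductive Logic Programming, PAC-learning, incomplete databases, computational sample complexity.

## 1 Introduction

In Inductive Logic Programming (ILP) the learner receives labeled examples of a target predicate and a database of background knowledge. The classical algorithms use the database to turn each example into a Boolean vector, and then run a propositional learner.

Gennaro [10] observed that errors in the database fit this scheme badly. An incorrect fact gives the same answer whenever it is consulted, so it does not behave like random attribute noise. Treating it as malicious noise, on the other hand, tolerates very little. Indeed, one missing fact can corrupt the vector of every example.

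Persistence also helps the learner, because an error that is always repeated has to be learned only once. We therefore count faulty *facts* instead of faulty examples, and ask how many examples they cost. Counting shows that $t$ faulty facts over $N$ constants cost only $O(t\log N)$ examples, if one can try all the ways of repairing the database. Our question is what they cost a polynomial-time learner.

### 1.1 Previous and new results

The closest lines of work are these.

1. With a correct database, a determinate clause of constant depth is PAC-learnable [8], and so is a local clause [2]. Label noise can be tolerated [10, 14].
2. Noisy or hidden attributes are studied in [10, 7, 18]. There the corruption is modeled on the individual examples.
3. In theory revision [11] one corrects a propositional formula at a cost polynomial in the number of corrections and polylogarithmic in the number of variables, usually with membership queries. We borrow this measure of efficiency. The complexity of repairing a database so that a query returns a given answer is studied in [3].
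4. Efficient learners sometimes need more examples than inefficient ones [20, 5]. Awasthi, Charikar, Lai and Risteski [1] obtain a gap of this kind from planted clique, for online prediction with pairs of labeled items.

To our knowledge, no earlier work determines the sample cost of errors in a shared database. We prove the following.

a. For rooted programs, $t$ missing facts cost $O(t^{\varphi}\log N)$ examples, even if the program is unknown (Theorem 4). For each reduced rooted program they cost $\Omega(t^{\varphi})$ under the planted hyperclique conjecture, even if the program is known (Theorem 6). For statistical queries the cost is $\Theta(t^\varphi)$, with no assumption (Theorem 7).

b. With arbitrary errors, short clauses and determinate clauses are learnable at a cost polynomial in $t$ and logarithmic in $N$ (Theorems 9 and 10).

c. Local clauses are not, under the random $K$-SAT assumption (Theorem 11). So a faulty database separates determinate from local clauses.

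When $\varphi\ge2$, the lower bound in (a) survives the remedy suggested in [10] of asking the user about individual facts, for any number of questions polynomial in $t$.

Our propositional learners are Littlestone's Winnow [15] and Warmuth's matrix version of it [21]. The main new ingredients are the fan number and the two constructions (Lemmas 3 and 5) that tie it to learning.

### 1.2 Outline of the paper

Section 2 contains the definitions. Section 3 compares two clauses about proteins. Section 4 treats missing facts and Section 5 treats arbitrary errors. Section 6 lists what remains open.

## 2 Preliminaries

There are $N$ constants and $\ell$ background predicates, of arity at most $a$. A *database* is a set of ground facts. A *program* $\mathcal P$ is a set of non-recursive, function-free clauses with head $q(X_1,\dots,X_n)$, where the $X_j$ are distinct and $n\ge1$. Bodies are sets of literals. Target programs contain no constants.

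A *proof* of an example in a database $\mathcal B$ is a substitution that maps the head of a clause to the example and its body into $\mathcal B$. We write $\mathcal P[\mathcal B]$ for the set of examples that have a proof.

### 2.1 The learning problem

Some predicates, possibly none, are declared *reliable*. The others, and the literals that use them, are *unreliable*.

**Definition 1** *An instance with $t\ge 1$ errors consists of a program $\mathcal P$, a true database $\mathcal B$, a given database $\tilde{\mathcal B}$, and a distribution on examples. The two databases differ in at most $t$ facts, all with unreliable predicates. The learner receives $\tilde{\mathcal B}$ and random examples labeled according to $\mathcal P[\mathcal B]$. With probability $1-\delta$ it must output a hypothesis of error at most $\epsilon$. If $\tilde{\mathcal B}\subseteq\mathcal B$ we speak of missing facts.*

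The errors and the distribution are arbitrary. The learner is told $t$ and a bound on the size of $\mathcal P$. It is *efficient* if it and its hypothesis run in time polynomial in these and in $N,\ell,n,1/\epsilon,1/\delta$. We put $L=\log(2nN\ell)$.

We use two results of Littlestone. First, Winnow learns a monotone disjunction of at most $R$ out of $F$ variables online, in polynomial time, with $O(R\log F)$ mistakes and without knowing $R$ [15]. Second, an efficient online learner with at most $M$ mistakes gives an efficient PAC-learner that uses $O((M+\log\delta^{-1})/\epsilon)$ examples [16]. We therefore state most upper bounds as mistake bounds.

### 2.2 Restricting the hypothesis space

Throughout, $a$ and $k$ are constants, and $O(\cdot)$ may depend on them.

**Short clauses:** A clause is short if it has at most $k$ body literals.

**Rooted clauses:** A short clause is rooted if one body literal, the *root*, contains all the head variables, and no other body literal contains any of them. The rest of the body is arbitrary. The clause is *guarded* if the root contains all its variables. A program is rooted, or guarded, if all its clauses are.

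**Reduced programs:** A clause $C'$ *subsumes* $C$ if a substitution fixing the head maps the body of $C'$ into that of $C$. A program is reduced if no clause subsumes another one, or a proper subclause of itself. Deleting redundant clauses and literals turns any program into an equivalent reduced one [19]. A root is never redundant, so rooted programs stay rooted.

**Local clauses:** A clause is local if its body is a conjunction of *locales*. These have at most $k$ literals each, and share only head variables with one another.

**Determinate clauses:** We use the version with declared modes. Each predicate has input and output positions, and in $\mathcal B$ each input has at most one output. A locale is determinate if its literals can be ordered so that every input is a head variable or occurs in an earlier literal. A determinate clause of constant depth can be rewritten as a conjunction of determinate locales of constant size [2], and we take it in this form.

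We now define the main parameter. Call two variables *adjacent* if they occur in a common body literal. A *trunk* of a rooted clause is a connected set $W$ of variables that contains the head variables. Its *boundary* $\partial W$ consists of the variables outside $W$ that are adjacent to a variable of $W$. A literal *meets* $W$ if it contains a variable of $W$.

**Definition 2** *A fan of order $d$ consists of a trunk $W$, variables $V_1,\dots,V_d\in\partial W$, and unreliable literals $A_1,\dots,A_d$ that do not meet $W$, such that $V_i$ occurs in $A_j$ if and only if $i=j$. The fan number $\varphi$ of a rooted program is the largest order of a fan in one of its clauses.*

**Example 1** Suppose there is one head variable, the adjacency graph is connected, and every other variable carries an unreliable unary literal. Then $\varphi=\max_W|\partial W|$. This is the largest number of leaves, other than the head variable, in a spanning tree of the graph.

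### 2.3 Hardness assumptions

**Planted hyperclique of order $d\ge2$:** There is $\gamma\in(0,1/2)$ with the following property. Take a random $d$-uniform hypergraph on $\nu$ vertices with edge probability $1/2$. Either leave it alone or plant a clique on $\lceil\nu^\gamma\rceil$ random vertices. No randomized polynomial-time test tells the two cases apart with error probabilities summing to at most $1/2$ for all large $\nu$.

The usual conjecture [17] asserts this for every $\gamma<1/2$. For $d=2$ it is the planted clique conjecture.

**Random $K$-SAT** [6]**:** For every $D$ there is $K$ such that no randomized polynomial-time test does both of the following on $K$-CNF formulae with $t$ variables and $t^D$ constraints. It accepts each satisfiable formula with probability at least $3/4$. It rejects a $1-o(1)$ fraction of all formulae with probability at least $3/4$.

## 3 A case study: two clauses about proteins

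Suppose the structural predicates $residue$ and $contact$ are reliable, while $t$ chemical facts are missing. Compare

$$risky(P)\leftarrow residue(P,R)\wedge aromatic(R)\wedge binds(R,M)\wedge toxic(M) \tag{1}$$

$$risky(P)\leftarrow contact(P,R,S)\wedge aromatic(R)\wedge hydrophobic(S). \tag{2}$$

Instead of repairing the database, we can add clauses with constants. If a proof of (1) uses a missing fact $aromatic(r)$ or $binds(r,m)$, we add $risky(P)\leftarrow residue(P,r)$. If it misses only $toxic(m)$, we add

$$risky(P)\leftarrow residue(P,R)\wedge aromatic(R)\wedge binds(R,m).$$

At most $t$ new clauses recover all the positive examples. Each of them is correct on its own, which makes them easy to learn.

For (2) the same method needs a clause $risky(P)\leftarrow contact(P,r,s)$ for each *pair* of missing facts $aromatic(r)$ and $hydrophobic(s)$. There can be $t^2/4$ such pairs.

The fan numbers of (1) and (2) are 1 and 2. We will see that, under the planted clique conjecture, the quadratic cost of (2) cannot be avoided, although (2) has fewer unreliable literals than (1).

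## 4 PAC-learnability with missing facts

### 4.1 Reducing the problem to a disjunction

Let $C$ be a rooted clause whose fans have order at most $\varphi$, where $\varphi\ge1$. Let $\tilde{\mathcal B}\subseteq\mathcal B$. To each proof $\theta$ by $C$ in $\mathcal B$ we attach a clause $C_\theta$, its *patch*. Let $\mathcal A$ be the set of body literals $A$ with $A\theta\notin\tilde{\mathcal B}$. All of these are unreliable.

If the root is in $\mathcal A$, the patch is the ground fact $q(X_1,\dots,X_n)\theta$. It is a positive example and is determined by one missing fact, so there are at most $t$ such patches.

Otherwise no literal of $\mathcal A$ contains a head variable. Delete the variables of $\mathcal A$ from the adjacency graph, and let $W$ be the component containing the head variables. Then $W$ is a trunk, no literal of $\mathcal A$ meets $W$, and every variable of $\partial W$ occurs in $\mathcal A$. The patch $C_\theta$ keeps the literals that meet $W$, and replaces the variables of $\partial W$ by their values under $\theta$. Its remaining variables are those of $W$. We check three things.

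*The patch proves the example of $\theta$ in $\tilde{\mathcal B}$.* None of the kept literals is in $\mathcal A$, so the restriction of $\theta$ to $W$ is a proof.

*The patch proves only positive examples.* Let $\sigma$ be a proof by $C_\theta$ in $\tilde{\mathcal B}$. Consider the substitution equal to $\sigma$ on $W$ and to $\theta$ elsewhere. It sends the literals meeting $W$ into $\tilde{\mathcal B}\subseteq\mathcal B$, and it sends every other literal $A$ to $A\theta\in\mathcal B$. So it is a proof by $C$ in $\mathcal B$.

*There are few patches.* Take an inclusion-minimal subfamily $A_1,\dots,A_d$ of $\mathcal A$ whose variables cover $\partial W$. By minimality each $A_i$ contains some $V_i\in\partial W$ that occurs in no other $A_j$. This is a fan, so $d\le\varphi$. The patch is determined by $W$, this subfamily, and the missing facts $A_1\theta,\dots,A_d\theta$. Hence there are at most $2^{ak}2^kt^\varphi$ such patches.

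Taking all the patches of all the clauses, we have proved:

**Lemma 3** *Let $\mathcal P$ be a rooted program with $r$ clauses and fan number $\varphi\ge1$, and let at most $t$ facts be missing. Then there is a set $\mathcal P'$ of $O(rt^\varphi)$ short clauses with constants such that $\mathcal P'[\tilde{\mathcal B}]=\mathcal P[\mathcal B]$.*

Here $n\le a$. So, up to renaming variables, there are $(2N\ell)^{O(1)}$ short clauses with constants, and each can be evaluated on $\tilde{\mathcal B}$ in polynomial time. Give each of them a Boolean variable. By Lemma 3 the target is a disjunction of $O(rt^\varphi)$ of these variables, and Winnow applies.

**Theorem 4** *One efficient algorithm learns every rooted program with $r$ clauses and fan number $\varphi\ge1$, in the presence of $t$ missing facts, with $O(rt^\varphi L)$ mistakes. It needs to know neither the program, nor $r$, $t$ or $\varphi$.*

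### 4.2 Encoding hypergraphs with a fan

For the lower bounds we show that any fan lets the examples test arbitrary hypergraphs against a hidden set. Let $\mathcal P$ be reduced and rooted. Let $W$, $V_1,\dots,V_d$, $A_1,\dots,A_d$ be a fan in a clause $C$ of $\mathcal P$. Let $U$ be a disjoint union of sets $U_1,\dots,U_d$. Suppose that for each index $e$ in a set $E$ we are given $G_e\subseteq U_1\times\dots\times U_d$.

Each constant will carry a variable of $C$ as its first component, which we call its *type*. This device for handling repeated predicates is standard; see Grohe [12]. For $e\in E$ and $\bar v\in G_e$ define

$$Z\theta_{e,\bar v}=\begin{cases}(Z,e)&\text{if $Z$ is a head variable,}\\ (Z,e,\bar v)&\text{if $Z$ is any other variable of $W$,}\\ (Z,v_i)&\text{if }Z=V_i,\\ (Z,*)&\text{otherwise.}\end{cases}$$

Let $A$ be a literal that does not meet $W$. A *typed instance* of $A$ replaces each $V_i$ by some $(V_i,v)$ with $v\in U_i$, and each other variable $Z$ by $(Z,*)$. The database $\tilde{\mathcal B}$ consists of:

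- the facts $A\theta_{e,\bar v}$, for each literal $A$ meeting $W$, each $e$, and each $\bar v\in G_e$;
- all typed instances of the literals that do not meet $W$, except for $A_1,\dots,A_d$.

By the definition of a fan, $A_i$ has exactly one typed instance for each $v\in U_i$. For $S\subseteq U$, let $\mathcal B_S$ be $\tilde{\mathcal B}$ together with these instances for all $v\in S$. Thus $|S|$ facts are missing. We identify $e$ with the example $q((X_1,e),\dots,(X_n,e))$.

If some $\bar v\in G_e$ has all its entries in $S$, then $\theta_{e,\bar v}$ proves $e$ in $\mathcal B_S$.

Conversely, let $\sigma$ prove $e$ in $\mathcal B_S$ by a clause $C'$ of $\mathcal P$. Let $\pi$ map each constant to its type. It sends every fact to the literal of $C$ from which that fact was made. So $\psi=\pi\circ\sigma$ shows that $C'$ subsumes $C$. Since $\mathcal P$ is reduced, $C'=C$ and $\psi$ maps the body onto itself. Hence $\psi$ permutes the variables, and $\sigma\circ\psi^{-1}$ is also a proof of $e$. Replacing $\sigma$ by it, we may assume that every literal $A$ is sent to a fact made from $A$.

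For each literal $A$ meeting $W$, choose $e_A$ and $\bar v_A\in G_{e_A}$ with $A\sigma=A\theta_{e_A,\bar v_A}$. Two literals that share a non-head variable of $W$ receive the same pair. Now $W$ is connected, and only the root contains head variables. Following a shortest path in $W$ from the head variables, we can therefore link the root to any literal meeting $W$ by a chain in which consecutive literals share a non-head variable of $W$.

So all the pairs equal that of the root, which has the form $(e,\bar v)$ with $\bar v\in G_e$. Each $V_i$ lies in $\partial W$ and so occurs in a literal meeting $W$. This gives $V_i\sigma=(V_i,v_i)$. Finally, $A_i\sigma\in\mathcal B_S$ forces $v_i\in S$. We have proved:

**Lemma 5** *Let $\mathcal P$ be a reduced rooted program with a fan of order $d$. From $(G_e)_{e\in E}$ one can build in polynomial time a database $\tilde{\mathcal B}$, over $O(|U|+|E|+\sum_e|G_e|)$ constants, with the following property. For every $S\subseteq U$ there is $\mathcal B_S\supseteq\tilde{\mathcal B}$, with $|S|$ additional unreliable facts, such that $e\in\mathcal P[\mathcal B_S]$ if and only if some tuple of $G_e$ has all its entries in $S$.*

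For $d=1$, take $|U|=t$, $E=U$ and $G_e=\{e\}$. All $2^t$ labelings occur, so every learner needs $\Omega(t)$ examples. This settles the case $\varphi=1$.

### 4.3 Limits on efficient learners

Now let $d=\varphi\ge2$ and fix $K\ge1$. We also let the learner ask $t^K$ *questions* of the form "is this fact in $\mathcal B$?". Suppose an efficient learner reaches $\epsilon=\delta=1/10$ from $(t/d)^d/10$ examples. We turn it into a test for planted hypercliques. The idea of splitting the vertices into blocks, with one clique vertex to be chosen in each, appears for graphs in [1].

We are given a $d$-uniform hypergraph $H$ on $\nu$ vertices. Put $\tau=\lfloor\nu^{\gamma/(K+2)}\rfloor$ and $t=d\tau$. Split the vertices into nearly equal blocks $U_{i,p}$, for $i\in[d]$ and $p\in[\tau]$, and let $U_i=\bigcup_pU_{i,p}$. For each $e=(p_1,\dots,p_d)\in E=[\tau]^d$ toss a fair coin $b_e$, and set

$$G_e=\{\bar v\in U_{1,p_1}\times\dots\times U_{d,p_d}\ :\ \mathbf 1[\bar v\text{ is an edge of }H]=b_e\}.$$

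Build $\tilde{\mathcal B}$ by Lemma 5. It has $O(\nu^d)=t^{O(1)}$ constants. Run the learner, within its time bound, on uniform examples $e$ labeled by $b_e$. Answer its questions according to $\tilde{\mathcal B}$. Accept if its hypothesis agrees with $b$ on at least $9/10$ of $E$.

*No clique is planted.* Whatever $b$ is, the sets $G_e$ are independent and uniform. So $\tilde{\mathcal B}$ is independent of $b$. The learner sees at most a tenth of the labels, and the others are fair coins independent of its hypothesis. By Hoeffding's inequality we accept with probability $o(1)$.

*A clique is planted.* By the Chernoff bound for sampling without replacement, with probability $1-o(1)$ every block contains at least $\tau^{K+1}/(2d)$ clique vertices. For the analysis, form $S$ by choosing one of them uniformly in each block. Then $|S|=t$.

For each $e$, exactly one tuple of $U_{1,p_1}\times\dots\times U_{d,p_d}$ has all its entries in $S$. It is an edge of $H$, so it belongs to $G_e$ if and only if $b_e=1$. The labels are therefore those of $\mathcal P[\mathcal B_S]$.

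Our simulation does not depend on the choice of $S$. It coincides with a true run on $\mathcal B_S$ unless some question names a missing fact. This has probability at most $t^K\cdot2d/\tau^{K+1}=o(1)$. So we accept with probability at least $9/10-o(1)$.

The two error probabilities sum to at most $1/10+o(1)$. This gives:

**Theorem 6** *Let $\mathcal P$ be any reduced rooted program with fan number $\varphi\ge2$, and assume the planted hyperclique conjecture of order $\varphi$. For every $K$ there is $K'$ such that the following holds. No efficient learner reaches $\epsilon=\delta=1/10$ from $(t/\varphi)^\varphi/10$ examples, for all large $t$, on all instances with $t$ missing facts and $N\le t^{K'}$. This is so even if the learner knows $\mathcal P$ and may ask $t^K$ questions.*

### 4.4 Statistical queries

For statistical queries no conjecture is needed. We use the oracle $\mathrm{VSTAT}(m)$ of [9], which has the accuracy of a sample of size $m$. A query is a $[0,1]$-valued function of a labeled example. If its mean is $p$, the oracle returns any value within $\max(1/m,\sqrt{p(1-p)/m})$ of $p$.

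**Upper bound:** We use greedy covering, as in Haussler [13]. Let $R=O(rt^\varphi)$ be the bound of Lemma 3, and let $m=200R/\epsilon^2$. For each short clause with constants, estimate the mass of the negative examples that it proves in $\tilde{\mathcal B}$. Retain it if the estimate is at most $1/m$. All patches are retained, and every retained clause proves negative examples of mass at most $3/m$.

Now repeat $\lceil4R/\epsilon\rceil$ times: add to the hypothesis the retained clause with the largest estimated mass of newly covered positive examples. While the uncovered positive mass is at least $\epsilon/2$, some patch newly covers at least $\epsilon/(2R)\ge100/m$. The chosen clause then newly covers at least $\epsilon/(4R)$. So the final uncovered positive mass is below $\epsilon/2$. The covered negative mass is at most $3\lceil4R/\epsilon\rceil/m\le\epsilon/2$.

**Lower bound:** We use the pairwise correlation method of [9]. Let $d=\varphi$, and let $\tau$ be a prime between $t/(2d)$ and $t/d$. Let each block $U_{i,p}$, for $p\in\mathbb F_\tau$, be a copy of $\mathbb F_\tau$. The examples are the tuples $e=(p_1,\dots,p_d,j)$ with $j\in[\tau^{2d}]$, uniformly distributed. Choose each $G_e$ independently as a uniform subset of $U_{1,p_1}\times\dots\times U_{d,p_d}$. Lemma 5 gives $N=O(\tau^{4d})$. So a learner with polynomially many queries makes $Q\le\tau^{K-d-1}$ of them, for some constant $K$.

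Each of the $\tau^K$ polynomials $w$ of degree less than $K$ defines a set $S$, by selecting $w(p)$ in every block $U_{i,p}$. Let $c_w:E\to\{\pm1\}$ be the resulting target. Two distinct polynomials select the same tuple on at most a $(K/\tau)^d$ fraction of the examples. On the other examples the products $c_w(e)c_{w'}(e)$ are independent random signs. Their sum exceeds $\tau^{2d}$ in absolute value with probability at most $2\exp(-\tau^d/2)$. For large $\tau$ we can therefore fix the sets $G_e$ so that

$$|\langle c_w,c_{w'}\rangle|\le\eta:=(K^d+1)\tau^{-d}\qquad\text{for all }w\ne w'.$$

Inner products here are averages over $E$. It follows that any signed sum of $J$ targets has squared norm at most $J+J^2\eta$. By Cauchy–Schwarz, if $g\neq0$ and $J$ targets satisfy $|\langle g,c_w\rangle|\ge\rho\|g\|$, then

$$\rho^2\le1/J+\eta. \tag{3}$$

Let $1\le m\le1/(4\eta)$. Write a query as $g_0(e)+b\,g(e)$, where $b=\pm1$ is the label. Answer it with its mean $p$ under random labels. Note that $\|g\|^2\le p(1-p)$. Under $c_w$ the true mean is $p_w=p+\Delta$, where $\Delta=\langle g,c_w\rangle$. If our answer is illegal for $c_w$, then $|\Delta|>1/m$ and

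$$\|g\|^2\le p_w(1-p_w)+|\Delta|\le2m\Delta^2 .$$

By (3) this happens for at most $4m$ targets. Also by (3), a hypothesis has error at most $1/10$ for at most two targets.

So for each setting of the learner's coins, an oracle that answers $p$ whenever this is legal lets the learner succeed on at most $4mQ+2=o(\tau^K)$ targets. Averaging over the coins, we obtain:

**Theorem 7** *Let $\mathcal P$ be a reduced rooted program with $r$ clauses and fan number $\varphi\ge1$, and let $t$ facts be missing. Polynomially many queries to $\mathrm{VSTAT}(O(rt^\varphi/\epsilon^2))$ suffice to output a Prolog program that, run on $\tilde{\mathcal B}$, has error at most $\epsilon$. Conversely, for every learner with polynomially many queries there is $c>0$ such that, for large $t$, $\mathrm{VSTAT}(ct^\varphi)$ does not suffice for $\epsilon=\delta=1/10$.*

## 5 The problem of wrong facts

When $\tilde{\mathcal B}$ contains false facts, a patch may prove negative examples, and Lemma 3 fails. We replace disjunctions by systems of linear equations.

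### 5.1 Predicting whether a system of equations holds

Let $v\in\{0,1\}^F$ be a hidden vector with at most $R$ ones, where $1\le R\le F$. In each round we see a list of vectors in $\{0,\pm1\}^F$, each with at most $s$ nonzero entries. The label is 1 if $\langle x,v\rangle\ne0$ for some $x$ in the list, and 0 otherwise. Here the inner product is the usual one.

Let $\Pi$ be the orthogonal projection on the span of the list. If the label is 0, then $v^T\Pi v=0$. If it is 1, then $v^T\Pi v\ge\langle x,v\rangle^2/\|x\|^2\ge1/s$ for some $x$ in the list. We can therefore use Warmuth's algorithm [21], whose short analysis we include.

Keep a symmetric matrix $Y$, initially zero. Compute $\mathrm{tr}(e^Y\Pi)$ to within $F/2$, and predict 1 if the result is at least $3F/2$. After a mistake, add $\Pi$ to $Y$ if the label was 1, and subtract it if the label was 0. The Golden–Thompson inequality gives

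$$\mathrm{tr}\,e^{Y\pm\Pi}\le\mathrm{tr}(e^Ye^{\pm\Pi})=\mathrm{tr}\,e^Y+(e^{\pm1}-1)\,\mathrm{tr}(e^Y\Pi).$$

So a mistake on label 1 raises $\mathrm{tr}\,e^Y$ by at most $4F$, and a mistake on label 0 lowers it by at least $F/2$. After $M_1$ and $M_0$ mistakes of these two kinds,

$$0<\mathrm{tr}\,e^Y\le F(1+4M_1-M_0/2).$$

Hence $M_0\le2+8M_1$. Moreover,

$$M_1/s\le v^TYv\le R\ln\big(F(1+4M_1)\big),$$

because $e^{\lambda_{\max}(Y)}\le\mathrm{tr}\,e^Y$. Thus $M_1=O(sR\log(2sF))$.

The matrix $Y$ is rational and its norm is at most the number of mistakes. So a truncated Taylor series gives the required accuracy in polynomial time.

**Lemma 8** *The problem above can be solved in polynomial time with $O(sR\log(2sF))$ mistakes.*

### 5.2 Short clauses

Call a family of literals *irredundant* if each has a variable that occurs in none of the others. The *spread* $\omega$ of a program is the largest size of an irredundant family of unreliable literals in one of its clauses. We have $\omega\le k$, and $\varphi\le\omega$ for rooted programs.

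For each short constant-free clause $C$, let $z_C\in\{0,1\}$ indicate whether $C\in\mathcal P$. For each unreliable fact $f$, let $z_f$ indicate whether the two databases disagree on $f$. The truth value of $f$ in $\mathcal B$ is $1-z_f$ if $f\in\tilde{\mathcal B}$, and $z_f$ otherwise.

Given an example, consider every $C$ and every ground substitution $\theta$ that maps the head to the example and the reliable literals into $\tilde{\mathcal B}$. Multiply $z_C$ by the truth values of the distinct unreliable facts in $C\theta$. The example is positive exactly when one of these products is nonzero.

Each product expands into a signed sum of at most $2^k$ distinct monomials $z_C\prod_{f\in\mathcal A\theta}z_f$, where $\mathcal A$ is a set of unreliable literals of $C$. Let $v$ list the values of all monomials of this form. It has $(2nN\ell)^{O(1)}$ coordinates, and each product is a linear form in $v$ known to the learner.

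It remains to count the ones of $v$. A monomial equals 1 only if $C\in\mathcal P$ and all the facts of $\mathcal A\theta$ are errors. A minimal subfamily of $\mathcal A$ with the same variables is irredundant, and its image under $\theta$ determines $\mathcal A\theta$. So there are at most $r2^kt^\omega$ ones, and Lemma 8 applies.

Finally, consider a guarded clause. An irredundant family of two or more literals cannot contain the root. So if its literals are unreliable, it forms a fan whose trunk is the set of head variables. Hence $\varphi=\omega$ for guarded programs with $\omega\ge2$.

**Theorem 9** *Programs of $r$ short clauses and spread $\omega$, rooted or not, are efficiently learnable in the presence of $t$ arbitrary errors with $O(rt^\omega L)$ mistakes. For every reduced guarded program with $\omega\ge2$ the exponent is optimal, in the sense of Theorem 6.*

### 5.3 Determinate clauses of any length

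A long clause has long proofs. If it is determinate, however, its *failure* has a short explanation, and we can apply Lemma 8 to that.

A *cell* is an unreliable predicate together with an input tuple. Its *value* is its output in $\mathcal B$, or "undefined" if there is none. Its *default* is any one output listed in $\tilde{\mathcal B}$, or "undefined" if there is none. At most $t$ cells differ from their default.

Let $z_c$ indicate that cell $c$ differs from its default. Let $z_{c,y}$ indicate that it differs and has value $y$. At most $2t$ of these bits equal 1. The indicator of "$c$ has value $y$" is $1-z_c$ if $y$ is the default, and $z_{c,y}$ otherwise.

For each possible determinate locale $\lambda$, let $z_\lambda$ indicate whether it belongs to the target clause. Let $u_\lambda$ be its number of unreliable literals. Evaluating $\lambda$ on an example reads at most $u_\lambda$ cells, so there are polynomially many possible runs. For each failing run, multiply $z_\lambda$ by the indicators of the values it reads, one for each distinct cell. The example is negative exactly when one of these products is nonzero.

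Let $v$ list the monomials formed by a $z_\lambda$ and at most $u_\lambda$ cell bits. Each product is a signed sum of at most $2^k$ of them. If the target has $r$ locales, all with $u_\lambda\le u$, then $v$ has at most $r(2t+1)^u$ ones, and Lemma 8 applies.

For a lower bound, use the determinate clause

$$q(X_1,\dots,X_u)\leftarrow f(X_1,Y_1)\wedge\dots\wedge f(X_u,Y_u)\wedge g(Y_1,\dots,Y_u)$$

in the test of Section 4.3, with $d=u$. The reliable predicate $g$ lists $\bigcup_eG_e$. An example names its $u$ blocks. The $t$ missing facts say that $f$ maps each block to its chosen clique vertex. Both cases of the analysis are unchanged.

**Theorem 10** *A clause made of $r$ determinate locales, each with at most $u$ unreliable literals, is efficiently learnable in the presence of $t$ arbitrary errors with $O(rt^uL)$ mistakes. If $2\le u\le\min(a,k-1)$, the exponent $u$ cannot be lowered under the planted hyperclique conjecture of order $u$, even for one known locale.*

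### 5.4 Limits on local clauses

In a local clause neither success nor failure need have a short explanation. Consider

$$q(X_1,\dots,X_r)\leftarrow\bigwedge_{j=1}^r\big(in(X_j,Y_j)\wedge holds(Y_j)\big), \tag{4}$$

where only $holds$ is unreliable. Suppose an efficient learner reaches $\epsilon=\delta=1/10$ from $(rt\log N)^c$ examples, for some integer $c$. We adapt the reduction of Daniely and Shalev-Shwartz [6].

Take $K$ from the random $K$-SAT assumption with $D=c+2$. Put $m=t^{c+1}$ and $r=\lceil2^K(c+2)\ln t\rceil$. From the input formula take $m$ disjoint groups of $r$ constraints. For each group $e$ toss a fair coin $b_e$. If $b_e=0$, replace the group by fresh random constraints.

The constants are the $mr$ occurrences of constraints and the $2t$ Boolean literals. The predicate $in$ lists the literals of each constraint. The database $\tilde{\mathcal B}$ contains either none of the $holds$ facts about Boolean literals or all $2t$ of them. Each group is an example, labeled $b_e$. Run the learner on the uniform distribution, and accept if its hypothesis agrees with $b$ on at least $9/10$ of the groups.

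Suppose the formula is satisfiable, and fix a satisfying assignment. Let $holds$ be true in $\mathcal B$ exactly on its $t$ true literals. Then $\tilde{\mathcal B}$ has $t$ errors, all of the same kind. Groups with $b_e=1$ are positive. A fresh group is positive with probability $(1-2^{-K})^r\le t^{-c-2}$. So all labels are correct with probability $1-o(1)$, and we accept with probability at least $9/10-o(1)$.

Suppose the formula is random. Then $\tilde{\mathcal B}$ is independent of $b$, and the learner sees only $o(m)$ labels. So we accept with probability $o(1)$. By Markov's inequality, a $1-o(1)$ fraction of the formulae are rejected with probability at least $3/4$. This contradicts the assumption.

**Theorem 11** *Under the random $K$-SAT assumption, no efficient learner for the local clauses (4) has sample complexity polynomial in $r$, $t$ and $\log N$. This holds even if the clause is known, and whether the errors are all missing facts or all false facts.*

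## 6 Final Remarks

The cost of missing facts depends on where the unreliable literals sit in a clause, and not only on how many there are. For rooted programs the fan number gives the exponent exactly, and Winnow over short clauses with constants attains it. Three cases are not settled here.

**Open Problem 1** What is the exact exponent for short clauses that are not rooted? Theorem 9 gives an upper bound. The question includes learning a conjunction of a fixed number of sparse disjunctions, the dual of the $k$-term DNF problem of [4].

**Open Problem 2** Are false facts more expensive than missing ones for rooted clauses that are not guarded? For clause (1) with arbitrary errors, our bounds are $t$ and $t^2$.

**Open Problem 3** Which recursive programs can be learned at a cost polynomial in $t$ and $\log N$? A natural candidate condition is a bound on the fan numbers of their reduced unfoldings.
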